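# The Optimal Price of Confidence in Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive group tests are needed to find $k=\Theta(n^\beta)$ defectives among $n$ items, with at most $g$ false positives and $d$ false negatives, at confidence $1-\delta$. We assume that $k$ is known, $0<\beta<1$, $g,d=o(k)$, $\delta\le1/2$, and that $\log(1/\delta)$ is both $o(k)$ and $o((g+d+2)n/k)$. In this range we prove a lower bound for every test matrix and every decoder. It is tight up to a factor $1+o(1)$ whenever $d+1=O(g+1)$, and up to a factor $1/\log2+o(1)$ always. For exact recovery with $ck\log n$ tests, where $c$ is above the recovery threshold, the smallest error probability is $n^{-E+o(1)}$ with $E=(c\log^22-\beta)+[c\log^22-1]_+$. The probably approximately correct (PAC) bound of Bharadwaja and Murthy for column matching can be improved by the factor $e\log^22$. If $\delta\le k/n$ and false negatives are forbidden, at most a further factor $(g+2)/(g+1)$ is possible.

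## I. Introduction

A group test is applied to a pool of items and is positive exactly when the pool contains a defective. In non-adaptive testing, all $m$ pools are fixed in advance, and a decoder estimates the defective set $\mathcal K\subset[n]$, $|\mathcal K|=k$, from the outcomes [2]. Two standard decoders are the following [3], [4].

1. *Column matching* (CoMa, or COMP) lists every item that appears in no negative test. The non-defectives on this list are called *hidden*.
2. *Definite defectives* (DD) outputs every item that is the only member of the CoMa list in some test.

CoMa has no false negatives, and DD has no false positives.

Bharadwaja and Murthy [1] analyze such decoders in the PAC framework, where the error tolerance and the confidence $1-\delta$ are separate parameters. Suppose that the test matrix has i.i.d. Bernoulli$(1/k)$ entries and that $g=o(k)$ false positives are allowed. For $k=\Theta(n^\beta)$, their Theorem 1 shows that CoMa succeeds with

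$$
(1+o(1))\,ek\left[\log\frac{n}{g+1}+\frac{\log(1/\delta)}{g+1}\right] \tag{1}
$$

tests. All logarithms are natural. They emphasize that the tester, unlike a classical PAC learner, chooses how the examples are drawn. This leads to our question: *if both the matrix and the decoder are chosen optimally, how does the number of tests depend on the tolerance and the confidence?*

### A. Prior Work

For exact recovery with $k=\Theta(n^\beta)$ and an error probability that merely tends to zero, the threshold is

$$
k\max\left\{\frac{\log(n/k)}{\log 2},\ \frac{\log k}{\log^22}\right\}. \tag{2}
$$

It is attained by designs in which each item joins nearly the same number of tests [5], [6]. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7] proved the converse for all designs, building on correlation arguments of Mézard and Toninelli [9] and Aldridge [10].

Bay, Price and Scarlett [8] extended this result to all sparsity regimes. Their conclusion singles out, as a remaining challenge, the number of tests needed when the error probability must decay at a prescribed rate. For fixed $k$, random-coding bounds on the error exponent of CoMa with false positives are given in [11].

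### B. Approximate Recovery

If a small constant fraction of errors of both kinds is allowed, about $k\log_2(n/k)$ tests are necessary and sufficient [12]. McMorrow and Scarlett [13] found the optimal rates when only one kind of error is allowed and its budget is large. Their converse uses the fact that errors are forced when defectives and non-defectives are both masked by other defectives.

Thus the converses in [7], [8], [13] cover all designs, but do not quantify the cost of a small $\delta$. The bounds in [1] do quantify it, but they are sufficient conditions for particular schemes.

### C. Motivation and Contributions

Let $m^*(g,d,\delta)$ be the least number of tests with which some scheme makes at most $g$ false positives and $d$ false negatives, with probability at least $1-\delta$. Throughout, write

$$
s=d+1,\qquad t=g+1,\qquad \Lambda=\log(1/\delta),\qquad L=\log(n/k).
$$

With $[x]_+=\max\{x,0\}$, let $u^*$ be the solution of

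$$
s\left[u^*-\log\frac ks\right]_++t\left[u^*-\log\frac nt\right]_+=\Lambda. \tag{3}
$$

Explicitly,

$$
u^*=\min\left\{\log\frac ks+\frac\Lambda s,\ \ \log\frac nt+\frac\Lambda t,\ \ \frac{s\log\frac ks+t\log\frac nt+\Lambda}{s+t}\right\}. \tag{4}
$$

Define

$$
m_0=k\max\left\{\frac{L}{\log2},\ \frac{u^*}{\log^22}\right\}. \tag{5}
$$

Our results are asymptotic as $n\to\infty$, under the following assumptions.

- **(A1)** $k=\Theta(n^\beta)$ is known, $\beta\in(0,1)$ is fixed, $g,d=o(k)$, and $0<\delta\le1/2$.
- **(A2)** $\Lambda=o(k)$ and $\Lambda=o((s+t)n/k)$.

Under these assumptions, our contributions are as follows.

1. Every scheme needs $(1-o(1))m_0$ tests (Theorem 1).
2. This many tests suffice if $u^*\ge L$ or $\Lambda=o(t\log n\log(k/s))$, and in particular whenever $s=O(t)$ (Theorem 2). When $u^*\ge L$, it is enough to choose between the outputs of CoMa and DD.
3. We deduce the optimal number of tests for the prediction criterion of [1] at vanishing tolerance, apart from boundary values of the tolerance. We also obtain the optimal error exponent for exact recovery and the extent to which (1) can be improved (Corollaries 1–3).
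4. If $\Lambda/(t\log^2n)\to\infty$, a Bernoulli design with inclusion probability $\Theta(1/k)$ needs $(1-o(1))ekL$ tests under every decoder (Theorem 3). The rate-one guarantee of [13] for such designs therefore does not extend to this confidence level.

To interpret (3), let $m=ku/\log^22$. In a good design, an item has all its tests covered by other defectives with probability about $e^{-u}$. The decoder is forced to guess when this happens to $s$ defectives *and* to $t$ non-defectives. The two terms of (3) are the exponents of these events.

The difficulty is that, in an arbitrary design, covered items may occur in rare large clusters. The proofs in [7], [8] select items with disjoint neighborhoods, which leaves too few items to produce the term $\log(n/t)$. We keep a constant fraction of all items and control the clusters with two inequalities for truncated means (Lemma 3).

## II. PAC Model with an Arbitrary Test Design

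We identify a test with its set of items. For $H\subset[n]$, let $U(H)$ be the set of tests that meet $H$. The set $\mathcal K$ is uniform among the $k$-subsets of $[n]$. A scheme, possibly randomized, is *$(g,d,\delta)$-correct* if

$$
\mathbb P\big(|\hat{\mathcal K}\setminus\mathcal K|>g\ \text{ or }\ |\mathcal K\setminus\hat{\mathcal K}|>d\big)\le\delta .
$$

Relabeling the items at random turns this into a guarantee for each fixed $\mathcal K$, as in [1].

In the learning formulation of [1], the target is the function $x(\mathbf a)=\bigvee_{i\in\mathcal K}a_i$. The *prediction error* of a hypothesis $\hat x$ is $\mathbb P(\hat x(\mathbf a)\ne x(\mathbf a))$, where we take the future pool $\mathbf a$ to have i.i.d. Bernoulli$(1/k)$ entries. Let $m_{\rm PAC}(\epsilon,\delta)$ be the least number of tests that gives prediction error at most $\epsilon$ with probability at least $1-\delta$. The training pools are arbitrary but non-adaptive, and $\hat x$ may be any Boolean function.

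The following lemma connects the two criteria. All proofs are in Section V.

**Lemma 1.** *Let $0\le\epsilon=o(1)$. Suppose that $ek\epsilon$ tends to infinity or to a limit that is not a positive integer. There are integers $h_1,h_2\ge0$ with $h_i+1=(1+o(1))(\lfloor ek\epsilon\rfloor+1)$ such that, for large $n$:*

*(a) the disjunction of any set $H$ with $|H\triangle\mathcal K|\le h_1$ has prediction error at most $\epsilon$;*

*(b) any hypothesis with prediction error at most $\epsilon$ can be converted into a set with at most $h_2$ errors of each kind.*

## III. A Lower Bound for All Designs and Decoders

Fix $\xi\in(0,1/20]$ and put $p=k/n$. Consider any design with

$$
m\le ku/\log^22,\qquad u=\Omega(\log n),\qquad ku=o(n).
$$

Call a test *light* if it has at most $u^2/p$ items, and *heavy* otherwise. Call an item *regular* if it lies in at most $u^5$ light tests.

Given a partition $[n]=V\cup Y$, let $C$ contain each item of $Y$ independently with probability $(1-\xi)p$. An item of $V$ is *covered* if each of its light tests contains a regular item of $C$. The first step adapts the correlation bound of [9], [10] and the degree truncation of [7].

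**Lemma 2.** *For large $n$, there are a partition with $|V|=(\xi+o(1))n$ and a set $X\subset V$ of at least $\xi^2n/2$ regular items such that:*

*(a) each item of $X$ is covered with probability at least $e^{-(1+5\xi)u}$;*

*(b) $C$ meets every heavy test with probability $1-o(1)$.*

Let $Z$ be the number of covered items of $X$, and put

$$
\pi(z)=\mathbb P(Z\ge z),\qquad T(z)=\mathbb E[Z\,\mathbf 1\{Z\ge z\}],\qquad \lambda_0=\tfrac14\xi^2ne^{-(1+5\xi)u}.
$$

**Lemma 3.** *(a) For integers $0\le i\le|X|/2$, we have $T(i+1)\ge\lambda_0\pi(i)$. In particular, $\mathbb EZ\ge\lambda_0$.*

*(b) If $z\ge0$ and $\pi(z)<1$, then*

$$
T(z)\le\pi(z)\left(2z+\frac{u^{12}}{p\,(1-\pi(z))}\right).
$$

Part (a) says that having $i$ covered items does not reduce the expected supply of further ones. Part (b) limits how much of that supply can come from very large clusters. On the other hand, a correct decoder forces $Z$ to have a small tail. Put

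$$
z_1=s/p,\qquad j=s+t .
$$

**Lemma 4.** *Assume (A1) and (A2), and suppose that the design has a $(g,d,\delta)$-correct decoder. For large $n$ and integer $z$:*

*(a) $\pi(z)\le2e^{8j}\delta\,(z_1/z)^s$ if $j\le z\le2\max\{z_1,j\}$;*

*(b) $\pi(z)\le2e^{8s}\delta\,(z_1/z)^s$ if $2j\le z\le2z_1$;*

*(c) $\pi(z)\le\delta+o(1)$ if $z=o(n)$ and $z/\max\{z_1,t\}\to\infty$.*

Lemmas 3 and 4 are incompatible when $u$ is smaller than $u^*$ by a constant factor. This gives the main result.

**Theorem 1.** *Under (A1) and (A2), $m^*(g,d,\delta)\ge(1-o(1))m_0$.*

## IV. Matching Upper Bounds

### A. The Block Design

We use a standard constant-column-weight design, similar to those in [5], [6]. It has $\Delta$ blocks of $q=\lceil k/\log2\rceil$ tests. Each item joins one uniformly chosen test in each block, and all choices are independent.

Fix $\eta\in(0,1)$, take $u_0=o(k)$ with $u_0\ge\max\{u^*,L\log2\}$, and set $\Delta=\lceil(1+\eta)u_0/\log2\rceil$. Then

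$$
m=q\Delta=(1+\eta+o(1))\,ku_0/\log^22,\qquad \Delta\ge(1+\eta)L .
$$

Fix $\theta\in(0,1/6)$ so small that $r=\frac12+3\theta\le2^{-(1+\eta/2)/(1+\eta)}$. Then

$$
r^\Delta\le e^{-(1+\eta/2)u_0}. \tag{6}
$$

Let $\mathcal T$ be the event that, in every block, the fraction of positive tests lies in $[\frac13,\frac12+\theta]$. A test is *private* to $x\in\mathcal K$ if $x$ is its only defective. Let $\sigma(x)$ count these tests, and let $\sigma(A)=\sum_{x\in A}\sigma(x)$.

**Lemma 5.** *We have $\mathbb P(\mathcal T^c)=e^{-\Omega(k)}$. For any fixed $A\subset\mathcal K$ with $|A|=o(k)$ and large $n$,*

$$
\mathbb E\big[\theta^{\sigma(A)}\mathbf 1_{\mathcal T}\big]\le r^{\Delta|A|}.
$$

### B. Two Decoders

The *switching decoder* outputs the CoMa list if it has at most $k+g$ items, and the DD estimate otherwise. It fails only when both algorithms exceed their budgets.

When $u^*<L$, there may be too many hidden items for DD. We then use the *coverage decoder*, which outputs a subset $H$ of the CoMa list maximizing

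$$
\Phi(H)=|U(H)|-\mu\Delta|H|,
$$

where $\mu>0$ is a small constant. We do not claim that it is efficient. Maximizing the number of explained tests is an idea from [13]. As in [6], we treat small and large deviations from $\mathcal K$ separately.

**Lemma 6.** *(a) For each $\zeta\in(0,1)$ there is a $\gamma>0$ such that, with probability $1-o(1)$, all disjoint $A,B\subset[n]$ of size at most $\gamma k$ satisfy*

$$
|U(A)\cap U(B)|\le\zeta\Delta\max\{|A|,|B|\}.
$$

*(b) There is a $\mu_0(\eta)>0$ such that the following holds for all fixed $\mu\in(0,\mu_0]$ and $\gamma>0$. With probability $1-e^{-\Omega(k\log n)}$, there are no $A\subset\mathcal K$ and set $B$ of hidden items with*

$$
|A|\ge\max\{\gamma k,|B|\},\qquad \big|U(\mathcal K)\setminus U((\mathcal K\setminus A)\cup B)\big|\le\mu\Delta|A| .
$$

The sharp upper bound needs one more assumption.

- **(A3)** Along those $n$ for which $u^*<L$, we have $\Lambda=o(t\log n\log(k/s))$.

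If $u^*<L$, the second term of (3) vanishes, so

$$
\Lambda=s\,(u^*-\log(k/s))\le sL. \tag{7}
$$

Hence (A3) is automatic if $s=O(t)$ or $s=o(\log n)$.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) The switching decoder is $(g,d,\delta)$-correct on a block design with $(1+o(1))\,k\max\{L,u^*\}/\log^22$ tests.*

*(b) If (A3) also holds, then $m^*(g,d,\delta)=(1+o(1))m_0$. When $g=d$, this many tests even ensure $|\hat{\mathcal K}\triangle\mathcal K|\le g$ with probability at least $1-\delta$.*

### C. Consequences

**Corollary 1.** *Let $\epsilon$ be as in Lemma 1, let $s=t=\lfloor ek\epsilon\rfloor+1$, and assume (A1) and (A2). Then*

$$
m_{\rm PAC}(\epsilon,\delta)=(1+o(1))\,k\max\left\{\frac L{\log2},\ \frac1{\log^22}\min\left[\log\frac ks+\frac\Lambda s,\ \log\frac{\sqrt{nk}}s+\frac\Lambda{2s}\right]\right\}.
$$

**Corollary 2.** *Let $k=\Theta(n^\beta)$ be known, and fix $c>\max\{\beta/\log^22,\,(1-\beta)/\log2\}$. The smallest error probability for exact recovery with $\lfloor ck\log n\rfloor$ tests is $n^{-E+o(1)}$, where*

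$$
E=(c\log^22-\beta)+[c\log^22-1]_+ .
$$

**Corollary 3.** *Assume (A1) and (A2), with $d=0$. CoMa on a block design is $(g,0,\delta)$-correct with*

$$
(1+o(1))\,\frac{k}{\log^22}\left[\log\frac n{g+1}+\frac{\log(1/\delta)}{g+1}\right]
$$

*tests. If $\delta\le k/n$, every $(g,0,\delta)$-correct scheme needs at least $(1-o(1))\frac{g+1}{g+2}$ times this number.*

### D. Many False Negatives at High Confidence

When (A3) fails, Theorems 1 and 2(a) may differ by a factor of up to $1/\log2$, and we do not determine the optimal constant. The next two results exhibit a further obstruction, which arises once $\Lambda$ is much larger than $t\log^2n$.

**Lemma 7.** *Consider a design with $m$ tests and a $(g,d,\delta)$-correct decoder. Let $c\in(0,1)$, $w=\lceil m/(ck)\rceil$ and $\ell=tw$. Suppose that $d+t\le ck$, $t(2w+1)\le ck$ and $k+t\le n$. If the defective set is instead a uniform set $J$ of size $k-\ell$, then*

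$$
\mathbb P(\text{DD misses at least }3ck\text{ items of }J)\le\delta\,n^{2(\ell+t)} .
$$

**Theorem 3.** *Assume (A1), $\Lambda=o(k)$ and $\Lambda/(t\log^2n)\to\infty$. Suppose that a possibly random design with $m$ tests has a $(g,d,\delta)$-correct decoder.*

*(a) If $m=O(k\log n)$, there is a $k'=k-o(k)$ such that DD, on the same design, finds all but $o(k)$ of $k'$ uniformly chosen defectives with probability $1-o(1)$.*

*(b) If the design has i.i.d. Bernoulli$(\nu/k)$ entries with $\nu=\Theta(1)$, then $m\ge(1-o(1))\,ekL$.*

## V. Proofs of Theorems and Lemmas

Besides the Chernoff and bounded-differences inequalities, we use two facts about functions of independent bits [15].

- *Harris's inequality:* increasing events satisfy $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)\mathbb P(\mathcal B)$.
- *The Efron–Stein inequality:* $\operatorname{Var}F\le\sum_y\mathbb E(F-F_y)^2$ whenever $F_y$ does not depend on bit $y$.

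**Proof of Lemma 1.** Let $H$ have $f$ false positives and $f'$ false negatives, and put $b=1-1/k$. Its prediction error is

$$
b^k(1-b^f)+b^{k-f'+f}(1-b^{f'}).
$$

For $f,f'=o(k)$, this equals $(1+o(1))(f+f')/(ek)$. Part (a) follows. If $ek\epsilon$ has a finite limit, we can take $h_1=\lfloor ek\epsilon\rfloor$, because the limit is not a positive integer.

For (b), output any $k$-set whose disjunction disagrees with the hypothesis with probability at most $\epsilon$. The set $\mathcal K$ is one candidate. By the triangle inequality, the output has prediction error at most $2\epsilon$. Since $f=f'$, this means $b^k(1-b^f)\le\epsilon$, so $f\le(1+o(1))ek\epsilon$. As $f$ is an integer, (b) follows. ∎

**Proof of Lemma 2.** The light tests have total size at most $mu^2/p=O(nu^3)$. Hence only $O(n/u^2)=o(n)$ items are irregular. Let $n_\tau$ count the regular items in a light test $\tau$. For regular $x$, define

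$$
c(x)=-\sum_{\text{light }\tau\ni x}\log\big(1-e^{-(1-3\xi)pn_\tau}\big).
$$

The function $-\nu\log(1-e^{-\nu})$ has maximum $\log^22$ on $\nu>0$, attained at $\nu=\log2$ (see [7], [8]). Therefore

$$
\sum_xc(x)\le\frac{m\log^22}{(1-3\xi)p}\le\frac{nu}{1-3\xi}.
$$

At most $n/((1-3\xi)(1+5\xi))\le(1-1.1\xi)n$ regular items have $c(x)>(1+5\xi)u$. So at least $\xi n$ regular items have $c(x)\le(1+5\xi)u$. Call these items *cheap*.

Put each item in $V$ independently with probability $\xi$. Call a light test $\tau$ *unbalanced* if more than $2\xi n_\tau$ of its regular items lie in $V$. The expected number of regular items in unbalanced tests is at most

$$
\sum_\tau n_\tau e^{-\xi n_\tau/3}\le3m/\xi=o(n).
$$

By the Markov and Chernoff inequalities, we can fix a partition such that:

- $|V|=(\xi+o(1))n$;
- at least $\xi^2n/2$ cheap items lie in $V$ and in no unbalanced test;
- every heavy test has at least half its items in $Y$.

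Let $X$ be the set in the second condition. A light test $\tau$ containing $x\in X$ has no regular item of $C$ with probability at most $e^{-(1-\xi)(1-2\xi)pn_\tau}\le e^{-(1-3\xi)pn_\tau}$. By Harris's inequality, $x$ is covered with probability at least $e^{-c(x)}$. This proves (a).

Some heavy test misses $C$ with probability at most $me^{-(1-\xi)u^2/2}=o(1)$. This proves (b). ∎

**Proof of Lemma 3.** (a) Let $Z^{(x)}$ count the covered items of $X\setminus\{x\}$. Harris's inequality gives

$$
T(i+1)=\sum_{x\in X}\mathbb P\big(x\text{ covered},\ Z^{(x)}\ge i\big)\ge e^{-(1+5\xi)u}\sum_{x\in X}\mathbb P\big(Z^{(x)}\ge i\big).
$$

When $Z\ge i$, at least $|X|-i\ge\xi^2n/4$ items $x$ have $Z^{(x)}\ge i$. The claim follows.

(b) Let $Z_y$ be the value of $Z$ when $y$ is removed from $C$. Removing an irregular item changes nothing. A regular item lies in at most $u^5$ light tests, so $0\le Z-Z_y\le u^7/p$.

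A covered item $x$ is lost only if $y$ is the sole regular member of $C$ in one of the light tests of $x$. There are at most $u^5$ such $y$, so $\sum_y(Z-Z_y)\le u^5Z$.

Put $F=[Z-z]_+$ and $F_y=[Z_y-z]_+$. Then $0\le F-F_y\le(Z-Z_y)\mathbf 1\{Z\ge z\}$, and the Efron–Stein inequality gives

$$
\operatorname{Var}F\le(u^{12}/p)\,T(z).
$$

Write $\pi=\pi(z)$, which we may assume is positive. By Cauchy–Schwarz, $(\mathbb EF)^2\le\pi\,\mathbb EF^2$. Equivalently, $(1-\pi)(\mathbb EF)^2\le\pi\operatorname{Var}F$.

Set $v=\mathbb EF/\pi$ and $a=u^{12}/(p(1-\pi))$. Since $T(z)=\pi(v+z)$, we obtain $v^2\le a(v+z)$. This implies $v\le a+z$, so $T(z)\le\pi(2z+a)$. ∎

**Proof of Lemma 4.** We may assume that the decoder is deterministic. All values of $z$ in the statement are $o(n)$.

With probability $1-o(1)$, the number $\kappa=|\mathcal K\cap V|$ is within $k^{2/3}$ of $p|V|$. Condition on such a value. Then $\mathcal K\cap V$ and $\mathcal K\cap Y$ are independent uniform subsets of sizes $\kappa$ and $k-\kappa$. Since $\mathbb E|C|=(1-\xi)p|Y|$, we can couple $C$ so that $C\subset\mathcal K\cap Y$ except with probability $e^{-\Omega(k)}$.

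Call $x\in X$ *masked* if every test containing it meets $\mathcal K\cap Y$. By Lemma 2(b) and Harris's inequality, there are at least $z$ masked items with probability at least $(1-o(1))\pi(z)-e^{-\Omega(k)}$.

Let $\varphi(z)$ be a lower bound on the conditional error probability given any such $\mathcal K\cap Y$. Since $e^{-\Omega(k)}=o(\delta)$ by (A2),

$$
\varphi(z)\pi(z)\le(1+o(1))\delta. \tag{8}
$$

Fix such a $\mathcal K\cap Y$ and a set $S$ of $z$ masked items. The outcomes do not depend on $\mathcal K\cap S$. Conditioning further on $\mathcal K\setminus S$ therefore fixes both $H=\hat{\mathcal K}\cap S$ and $D=|\mathcal K\cap S|$. It leaves $\mathcal K\cap S$ uniform among the $D$-subsets of $S$.

Suppose that $D=s$ and $z\ge j$. Choose a $t$-set $H'\subset S$, with $H'\subset H$ if $|H|\ge t$ and $H'\supset H$ otherwise. If $\mathcal K$ misses $H'$, the decoder makes at least $t$ false positives or $s$ false negatives. With $N=|V|$, the error probability is thus at least

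$$
\mathbb P(D=s)\frac{\binom{z-t}s}{\binom zs}=\binom{z-t}{s}\frac{\binom{N-z}{\kappa-s}}{\binom N\kappa}.
$$

The last ratio equals

$$
\prod_{i=0}^{s-1}\frac{\kappa-i}{N-i}\ \prod_{i=0}^{z-s-1}\left(1-\frac{\kappa-s}{N-s-i}\right)\ge(p/2)^se^{-3pz},
$$

because $s=o(k)$, $z=o(n)$ and $\kappa/N=(1+o(1))p$. We may therefore take

$$
\varphi(z)=\left(\frac{z-t}{2z_1}\right)^se^{-3pz}.
$$

In case (a), $((z-t)/z)^s\ge(s/j)^s\ge e^{-t}$ and $3pz\le6s+6pj$. In case (b), $z-t\ge z/2$ and $3pz\le6s$. Substituting in (8) proves both parts.

In case (c), $D$ is hypergeometric with mean $(1+o(1))pz$, and $pz/s\to\infty$. So $2s\le D\le2pz$ with probability $1-o(1)$. Success then requires $|H|\le g+D$ and $|\mathcal K\cap H|\ge D/2$. The conditional mean of $|\mathcal K\cap H|$ is $D|H|/z$. By Markov's inequality, success has probability at most $2(g+D)/z=o(1)$. We may take $\varphi(z)=1-o(1)$ in (8). ∎

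**Proof of Theorem 1.** A given output is acceptable for at most $2^{k+g}\sum_{i\le d}\binom ni=e^{o(k\log n)}$ defective sets. There are at most $2^m$ outcomes and $\delta\le1/2$, so $m\ge(1-o(1))kL/\log2$. It remains to treat the case $u^*\ge L\log2$.

Suppose that, for some fixed $\eta\in(0,1)$ and infinitely many $n$, a correct scheme uses at most $ku/\log^22$ tests, where $u=(1-\eta)u^*$. By averaging, we may take the scheme to be deterministic. From (4), $u^*\le\log n+\Lambda/(s+t)$, so $ku=o(n)$. Apply Lemmas 2–4 with $\xi=\eta/20$.

Put $\lambda=ne^{-u^*}$ and $\Gamma=e^{\eta u^*/10}$. Then $\Gamma$ exceeds every fixed power of $u$. Since $(1+5\xi)u\le(1-\eta/2)u^*$, for large $n$ we have

$$
\mathbb EZ\ge\lambda_0\ge\Gamma^4\lambda. \tag{9}
$$

Equation (3) can be written as

$$
\delta=\min\{1,\lambda/z_1\}^s\,\min\{1,\lambda/t\}^t. \tag{10}
$$

We first record a consequence of Lemma 3(b). Let $z_0\ge1$ be an integer and let $Q\le1/2$. Suppose that $\pi(z)\le Qz_0/z$ for $z=z_0,2z_0,4z_0,\dots$, up to and including the first term $z'\ge z_1$. Then

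$$
T(z_0)\le u^{13}Qz_0. \tag{11}
$$

Indeed, each of the $O(\log n)$ intervals $[z,2z)$ below $z'$ contributes at most $2z\pi(z)\le2Qz_0$. Since $1/p\le z'$, the remainder satisfies $T(z')\le4u^{12}z'\pi(z')\le4u^{12}Qz_0$.

Let $w=\max\{z_1,t\}$, which is $o(n)$. After passing to a subsequence, one of three cases holds.

*Case 1: $\Gamma^2\lambda\ge w$.* Choose an integer $z=o(n)$ with $z/w\to\infty$ and $z\le\Gamma w$. Lemma 4(c) gives $\pi(z)\le2/3$. By Lemma 3(b),

$$
\mathbb EZ\le z+T(z)\le3\Gamma w+3u^{12}w.
$$

This contradicts (9), which gives $\mathbb EZ\ge\Gamma^2w$.

*Case 2: $\Gamma^2\lambda<w$ and $\Gamma\lambda\ge j$.* Here $w=z_1$, and $z_0=\lceil\Gamma^2\lambda\rceil$ lies in $[2j,2z_1]$. For $z_0\le z\le2z_1$, Lemma 4(b) and (10) give

$$
\pi(z)\le2(e^8\lambda/z)^s\le\frac{2e^8}{\Gamma^2}\cdot\frac{z_0}{z}.
$$

By (11), $T(z_0)=o(z_0)$. Thus $\mathbb EZ\le2z_0\le4\Gamma^2\lambda$, contradicting (9).

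*Case 3: $\Gamma\lambda<j$.* Put $\rho=\Gamma\lambda/(2j)<1/2$. By (10) and $(j/t)^t\le e^s$,

$$
\delta\,(z_1/j)^s\le(\lambda/j)^s(\lambda/t)^t\le(e\lambda/j)^j=(2e\rho/\Gamma)^j .
$$

Lemma 4(a) now lets us apply (11) with $z_0=j$ and $Q=2(2e^9\rho/\Gamma)^j$. Hence $T(j)/j=o(\rho^j)$.

On the other hand, $\lambda_0\ge j\rho$, and $T(i+1)\le j\pi(i+1)+T(j)$ for $0\le i<j$. Lemma 3(a) therefore gives

$$
\rho\,\pi(i)\le\pi(i+1)+T(j)/j .
$$

Multiply by $\rho^{j-1-i}$ and sum over $0\le i<j$. This yields

$$
\rho^j\le\pi(j)+2T(j)/j\le3T(j)/j,
$$

a contradiction. ∎

**Proof of Lemma 5.** A fixed set of $h\le k$ items leaves an expected fraction $2^{-h/k}+o(1)$ of a block unoccupied. By bounded differences, any fixed deviation from this fraction has probability $e^{-\Omega(k)}$. A union bound over the $\Delta=o(k)$ blocks proves the first claim.

Reveal the choices of $\mathcal K\setminus A$. If they occupy more than a fraction $\frac12+\theta$ of some block, $\mathcal T$ fails. Otherwise, reveal the $\Delta|A|$ choices of $A$ one at a time. Give a choice the factor:

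- $1$, if its test is occupied by $\mathcal K\setminus A$;
- $\theta$, if its test is still empty;
- $1/\theta$, if its test is occupied only by earlier items of $A$.

A test containing $i\ge1$ items of $A$ and no other defective contributes $\theta^{2-i}$. So the product of all factors is at least $\theta^{\sigma(A)}$. Each factor has conditional mean at most $\frac12+2\theta+|A|/(q\theta)\le r$. ∎

**Proof of Lemma 6.** (a) By enlarging the smaller set, we may take $|A|=|B|=h\ge1$. Given the choices of $A$, each choice of $B$ falls in $U(A)$ with probability at most $h/q\le\gamma$. The failure probability is therefore at most

$$
\sum_{h\ge1}n^{2h}(2\gamma^\zeta)^{\Delta h}.
$$

Since $\Delta=\Omega(\log n)$, a small constant $\gamma$ ensures $(2\gamma^\zeta)^\Delta\le n^{-3}$.

(b) Let $\mathcal H$ be the binary entropy function in nats, and put $\psi(\alpha)=2^{\alpha-1}\mathcal H(2^{-\alpha})$. For small enough $\mu_0$, all $\mu\le\mu_0$ and all $\alpha\in(0,1]$,

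$$
\psi(\alpha)\ge\alpha\log2,\qquad \mathcal H(\mu\alpha)\le\eta\psi(\alpha)/8. \tag{12}
$$

With $v=2^{-\alpha}$, the first inequality reads $v\log v-(1-v)\log(1-v)\ge0$. This function is concave on $[\frac12,1]$ and vanishes at both ends. For the second inequality, note that $\mathcal H(\mu\alpha)\le\mu\log(e/\mu)\cdot\alpha\log(e/\alpha)$. The ratio $\psi(\alpha)/(\alpha\log(e/\alpha))$ is bounded away from zero, since it is positive and continuous and tends to $(\log2)/2$ at zero.

Let $|A|=\alpha k\ge\gamma k$. In block $i$, let $N_i$ count the tests outside $U(\mathcal K\setminus A)$, and let $R_i$ count the positive tests among them. For a small constant $\epsilon_1$, call the block *typical for $A$* if $N_i/q$ and $(N_i-R_i)/q$ are within $\epsilon_1$ of $2^{\alpha-1}$ and $1/2$, respectively.

Blocks are independently atypical with probability $e^{-\Omega(k)}$. So, except with probability $2^{k+\Delta}e^{-\Omega(k\Delta)}$, every $A$ has at most $\epsilon_1\Delta$ atypical blocks. Condition on choices of the defectives for which this holds. If $\epsilon_1$ is small in terms of $\gamma$ and $\eta$, Stirling's formula gives

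$$
\prod_i\binom{N_i}{R_i}\ge e^{(1-\eta/8)m\psi(\alpha)}. \tag{13}
$$

Fix a set $B$ of non-defectives. The subset of the $N_i$ tests that $B$ occupies is uniform given its size. The probability that this subset contains no negative test and misses exactly $f_i$ of the $R_i$ positive ones is thus at most

$$
\frac{\binom{R_i}{f_i}}{\binom{N_i}{R_i-f_i}}=\frac{\binom{N_i-R_i+f_i}{f_i}}{\binom{N_i}{R_i}}\le\frac{\binom q{f_i}}{\binom{N_i}{R_i}} .
$$

Multiply over the blocks and sum over all $(f_i)$ with $\sum_if_i\le\mu\Delta|A|\le\mu\alpha m$. The numerators sum to at most $e^{m\mathcal H(\mu\alpha)}$. By (12), (13) and $m\log2\ge(1+\eta)kL$, the pair $(A,B)$ has the stated property with probability at most

$$
e^{-(1-\eta/4)m\alpha\log2}\le e^{-(1+\eta/2)\alpha kL}.
$$

There are $e^{\alpha kL+O(k)}$ pairs with $|B|\le|A|=\alpha k$. A union bound completes the proof. ∎

**Proof of Theorem 2.** It suffices to prove the upper bounds for each fixed $\eta$. By (A2), events of probability $e^{-\Omega(k)}$ contribute $o(\delta)$.

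(a) Take $u_0=\max\{u^*,L\}$. Condition on choices of the defectives for which $\mathcal T$ holds. Each non-defective is hidden independently with probability at most $r^\Delta$. The number $G$ of hidden items therefore satisfies

$$
\mathbb P(G\ge i\mid\text{defectives' choices})\le(enr^\Delta/i)^i. \tag{14}
$$

By (6), $nr^\Delta\le ke^{-\eta L/2}$. So $G\le\theta q/3$ except with probability $o(\delta)$.

Given the set of hidden items, their choices are independent and uniform among the positive tests of each block. When $G\le\theta q/3$, any $i$ specified positive tests of a block all contain hidden items with probability at most $(3G/q)^i\le\theta^i$.

DD misses a defective only if all its private tests contain hidden items. It therefore misses a given $s$-set $A$ with conditional probability at most $\theta^{\sigma(A)}$. The switching decoder fails only if $G\ge t$ and DD misses some $s$-set. By (14) and Lemma 5, its error probability is at most

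$$
\min\{1,enr^\Delta/t\}^t\,\min\{1,ekr^\Delta/s\}^s+o(\delta).
$$

By (6), $er^\Delta=o(e^{-u^*})$. Each factor is thus at most the corresponding factor in (10). At least one factor in (10) is below $1$, and that factor is reduced by a ratio $o(1)$. The error probability is $o(\delta)$.

(b) Theorem 1 gives the lower bound. When $u^*\ge L$, part (a) gives the upper bound, and its output has errors of only one kind.

Now let $u^*<L$ and take $u_0=\max\{u^*,L\log2\}$. Choose $\mu\le\mu_0$ so small that $\theta^{-2\mu\Delta}\le e^{\eta u_0/8}$. Put $\omega=\eta/16$ and $\zeta=\omega\mu$, and take $\gamma$ from Lemma 6(a). Suppose that both conclusions of Lemma 6 hold.

Let $H$ be the output of the coverage decoder, and put $A=\mathcal K\setminus H$ and $B=H\setminus\mathcal K$. Since $U(H)\subset U(\mathcal K)$ and $\Phi(H)\ge\Phi(\mathcal K)$,

$$
|U(\mathcal K)\setminus U(H)|\le\mu\Delta(|A|-|B|).
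$$

Thus $|B|\le|A|$, and Lemma 6(b) gives $|A|<\gamma k$. Define

$$
W=\{x\in\mathcal K:\sigma(x)\le2\mu\Delta\},\qquad A'=A\setminus W.
$$

Adding $x\in A'$ to $H$ does not increase $\Phi$, so at least $\mu\Delta$ private tests of $x$ lie in $U(B)$. By Lemma 6(a), $\mu|A'|\le\zeta\max\{|A'|,|B|\}$. Hence $|A'|\le\omega|B|$.

Deleting $y\in B$ does not increase $\Phi$, so $y$ is the only member of $H$ in at least $\mu\Delta$ tests. These tests are positive and hence lie in $U(A)$. Therefore

$$
\mu\Delta|B|\le|U(A)\cap U(B)|\le\zeta\Delta|A|. \tag{15}
$$

This gives $|B|\le\omega|A|$, and then $|A|\le|W|+\omega^2|A|$. Consequently,

$$
|A|+|B|\le|W|/(1-\omega). \tag{16}
$$

Put $s'=\lceil(1-\omega)s\rceil$. Lemma 5, Markov's inequality, (6) and (7) give

$$
\mathbb P(|W|\ge s',\ \mathcal T)\le\left(\frac{2ek}s\,\theta^{-2\mu\Delta}r^\Delta\right)^{s'}\le e^{-s'(\Lambda/s+\eta u_0/4)}\le\delta e^{-\eta u_0/8}.
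$$

The last step uses $\Lambda\le su_0$. So, outside a further event of probability $o(\delta)$, we have $|W|<(1-\omega)s$. Then (16) gives $|A|+|B|\le d$. This bounds the false negatives, and also the total error when $g=d$.

It remains to bound the false positives. Since $|A'|\le|B|$, Lemma 6(a) gives $|U(A')\cap U(B)|\le\zeta\Delta|B|$. By (15), it follows that $|U(W)\cap U(B)|\ge\mu\Delta|B|/2$.

If $|B|\ge t$, averaging yields $t$ non-defectives with at least $\mu\Delta t/2$ of their choices in $U(W)$. The set $W$ depends only on the choices of the defectives. Given those choices, with $|W|<s$, this event has probability at most

$$
n^t\,2^{\Delta t}(s/k)^{\mu\Delta t/2}=e^{-\Omega(t\log n\log(k/s))}.
$$

By (A3), this is $o(\delta)$.

Thus the event that the design satisfies Lemma 6(a) and the decoder errs has probability $o(\delta)$. That property depends only on the design and has probability $1-o(1)$. Conditioning the design on it gives the required scheme. ∎

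**Proof of Corollary 1.** Combine Lemma 1(a) with Theorem 2(b) for $g=d=h_1$, and Lemma 1(b) with Theorem 1 for $g=d=h_2$. Changing $s=t$ by a factor $1+o(1)$ changes $m_0$ by a factor $1+o(1)$. When $s=t$, the second expression in (4) exceeds the first and can be dropped. ∎

**Proof of Corollary 2.** Apply Theorem 2(b) with $g=d=0$ and $\delta=n^{-E'}$, for fixed $E'>0$. By (4),

$$
u^*/\log n\to\min\{\beta+E',\ (1+\beta+E')/2\}.
$$

This limit is strictly increasing in $E'$ and equals $c\log^22$ at $E'=E$. For large $n$, the given number of tests therefore suffices if $E'<E$ and does not suffice if $E'>E$. ∎

**Proof of Corollary 3.** Put $v=\log(n/t)+\Lambda/t$. Taking $u_0=v$ in (6) and (14) gives the upper bound.

If $\Lambda\ge L$, then $v\le\log n+\Lambda/t\le(1+1/t)(\log k+\Lambda)$. With $s=1$, each expression in (4) is then at least $tv/(t+1)$. Theorem 1 gives the lower bound. ∎

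**Proof of Lemma 7.** By averaging, it suffices to treat deterministic schemes. Fix a set $J$ of which DD misses at least $3ck$ items. We construct a nearby $k$-set on which the decoder fails.

Let $\bar J$ be the CoMa list for $J$. If $|\bar J|\ge k+t$, put $P=\bar J$. Otherwise, let $P$ be any superset of $\bar J$ of size $k+t$. Let $H$ be the decoder's output when the positive tests are $U(P)$.

Assign each test of $U(J)$ to one of its members in $J$. At most $ck$ items receive more than $w$ tests. So there is a set $R$ of at least $2ck$ missed items, each receiving at most $w$ tests. Every test of $x\in R$ contains another item of $\bar J$. Choose one such item for each test assigned to $x$, obtaining a set $N(x)$ of size at most $w$.

Call $X\subset R$ *free* if $X\cap N(x)=\emptyset$ for all $x\in X$. A digraph with out-degrees at most $w$ is $(2w+1)$-colorable. Hence every subset of $R$ of size at least $ck$ contains a free $t$-set.

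For a free $t$-set $X$, the set $(J\setminus X)\cup\bigcup_{x\in X}N(x)$ lies in $P\setminus X$, has at most $k$ items, and meets every test of $U(J)$. Extend it to a $k$-set $K_X\subset P\setminus X$. Then $U(K_X)=U(P)$. Indeed, either $U(P)=U(J)$, or $K_X=P\setminus X$ and $U(X)\subset U(J)\subset U(K_X)$.

If $|R\cap H|\ge ck$, choose $X\subset R\cap H$. The decoder then makes at least $t$ false positives on $K_X$. Otherwise $|R\setminus H|>ck\ge d+t$, and it makes more than $d$ false negatives on any $K_X$.

We have $|J\setminus K_X|=t$ and $|K_X\setminus J|=\ell+t$. So each $k$-set arises from at most $n^{\ell+2t}$ sets $J$. Since $\binom nk\le n^\ell\binom n{k-\ell}$, the bound follows. ∎

**Proof of Theorem 3.** (a) The assumptions give $t=o(k/\log^2n)$. Let $c\to0$ slowly enough that the conditions of Lemma 7 hold and $(\ell+t)\log n=O(t\log^2n/c)=o(\Lambda)$. Then $\ell=o(k)$, and the bound of the lemma tends to zero.

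(b) Suppose that $m\le(1-\eta)ekL$ for a fixed $\eta\in(0,1)$ and infinitely many $n$. By adding tests that the decoder ignores, we may take $m=\lfloor(1-\eta)ekL\rfloor$.

With $k'=k-o(k)$ defectives, there are $(1+o(1))me^{-\nu}$ negative tests with probability $1-o(1)$. Since $\nu e^{-\nu}\le1/e$, each non-defective is then independently hidden with probability at least $e^{-(1-\eta/2)L}$. So $G\ge ke^{\eta L/2}/2$ with probability $1-o(1)$.

The entries of the hidden items in positive tests are still i.i.d. Bernoulli$(\nu/k)$. Some positive test contains no hidden item with probability at most $me^{-\nu G/k}=o(1)$. Thus DD outputs nothing with probability $1-o(1)$, contradicting (a). ∎

## VI. Comparison with the PAC Sufficiency Bounds

### A. Tightness of the CoMa Bound

By Corollary 3, changing the design improves (1) by the factor $e\log^22\approx1.31$. Under (A1) and (A2), if $g\to\infty$ and $\delta\le k/n$, no scheme without false negatives improves on this asymptotically. For exact recovery with $\Lambda/\log n\to\infty$, the largest possible improvement is $2e\log^22\approx2.61$.

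Table I evaluates the asymptotic formulas for exact recovery with $\beta=1/2$.

**Table I.** Coefficient of $k\log n$ in the number of tests.

| $\delta$ | Bound (1) | CoMa, block design | Optimum over all schemes |
|---|---|---|---|
| $n^{-1/4}$ | 3.40 | 2.60 | 1.56 |
| $n^{-1}$ | 5.44 | 4.16 | 2.60 |
| $n^{-4}$ | 13.59 | 10.41 | 5.72 |

### B. The DD Bound

The order-wise approximation for DD in [1, Sec. IV] is

$$
ek\left[L+\frac{\Lambda}{sL}+\frac{\log(ek/s)}{L}\right].
$$

For $g=0$, equation (3) gives $u^*\ge\Lambda/(s+1)$. When $\Lambda/(s\log n)\to\infty$ within (A2), this approximation is therefore $o(m_0)$. It cannot be used as a sufficient number of tests in that range, for any scheme.

In the range of Theorem 3, its leading term $ekL$ cannot be lowered by changing the decoder.

### C. The Range of Confidence Levels

For exact recovery, (A2) reads $\Lambda=o(\min\{k,n/k\})$. This is the right order. Zero error is possible with $n$ individual tests, and with $O(k^2)$ tests by the Kautz–Singleton construction [14] when $k=\Theta(n^\beta)$. The lower bound $m_0$ therefore fails once $\Lambda$ exceeds a large constant multiple of $\min\{k,n/k\}$.

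## VII. Discussion and Conclusion

Under (A1)–(A3), we determined the number of non-adaptive tests to first order as a function of both error budgets and the confidence. The lower bound needs only (A1) and (A2), and it places no restriction on the design. When both terms of (3) are positive, the coefficient of $\log(1/\delta)$ in the number of tests is $k/((g+d+2)\log^22)$. In that regime, choosing between CoMa and DD is asymptotically optimal.

Three questions remain open here:

1. What is the optimal constant when (A3) fails? Theorem 3 links this to the best performance of DD over all designs.
2. Can the coverage decoder be replaced by an efficient one with the same confidence?
3. What happens at a constant tolerance $\epsilon$ with $\delta=e^{-\Omega(k)}$? There, the coupling with independently chosen defectives in Lemma 4 is no longer accurate enough.
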